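# Searching Inside the Region of Uncertainty of a Multivariate Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study methods that minimize a convex 1-Lipschitz function on the $d$-dimensional unit ball from exact function values, and that never evaluate a point already known to be non-optimal. If points are excluded using convexity and the Lipschitz bound, every deterministic method of this kind needs $\exp(\Omega(d))$ evaluations to reach a small constant accuracy. If points are excluded using convexity alone, and the method starts with a coordinate stencil of fixed radius, it needs $\exp(\Omega(d/\log^2 d))$ evaluations to reach an accuracy of order $1/(\sqrt d\log d)$. Randomization removes the difficulty in both cases. We give a randomized method that obeys the same restriction and reaches accuracy $\varepsilon$ with constant probability in $O(d\log(1/\varepsilon)(d+\log(1/\varepsilon)))$ evaluations.

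**Keywords:** convex optimization, derivative-free optimization, line search, oracle complexity.

## 1 Introduction

When function evaluations are expensive, it seems wasteful to evaluate a point that cannot be optimal. For a convex function, earlier evaluations identify many such points. Den Boef and den Hertog [4] observed that classical line search methods nevertheless propose them. They designed line searches that stay inside the interval of uncertainty, and asked how their work extends to multivariate functions.

Now suppose that a method in $d$ variables evaluates only in the *region of uncertainty*, the set of points that can still be optimal. We call such a method *confined*. Minimizing a convex interpolant of the data gives a confined method, and so does evaluating wherever the lower bound still allows an improvement. Related rules are used for integer convex problems [9] and in Lipschitz optimization [12].

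With subgradients, confinement is harmless: the center of gravity method needs $O(d\log(1/\varepsilon))$ evaluations [13]. With function values only, but without confinement, the deterministic method of Protasov [14] needs $O(d^2\log d\log(1/\varepsilon))$ evaluations. At accuracy of order $d^{-1/2}$, lower bounds of order $d^2/\log d$ were proven by Kerger [7] for deterministic methods and by Zhang et al. [17] for randomized methods.

In this paper we will show that, with function values only, confinement makes every deterministic method exponentially slow. For convex 1-Lipschitz functions on the unit ball, a method that respects the exclusions implied by convexity and the Lipschitz bound may make $\exp(\Omega(d))$ evaluations without improving on its first point, although that point is a constant above the minimum. A similar result holds for exclusions by convexity alone, if the method starts with a coordinate stencil. We will also describe a randomized confined method, which matches the unrestricted lower bound of [17] up to logarithmic factors at accuracy of order $d^{-1/2}$.

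The closest negative results that we know of concern other settings. Thompson sampling can fail for noisy convex problems in high dimension [1], and determinism has an exponential price in nonsmooth nonconvex optimization [8].

In Section 2 we define the region of uncertainty. We prove the lower bound in Section 3 and describe the randomized method in Section 4. In Section 5 we apply the results, and in Section 6 we give our conclusions.

## 2 Region reduction using convexity

Let $D$ be the Euclidean unit ball in $\mathbb R^d$, with $d\ge2$. Norms without a subscript are Euclidean. Let $\mathcal F^{\rm C}$ be the class of convex functions on $\mathbb R^d$, and $\mathcal F^{\rm L}$ the subclass of 1-Lipschitz functions.

We want to minimize an unknown $f\in\mathcal F^{\rm L}$ over $D$. A method chooses points $x_j\in D$ adaptively, receives the exact values $y_j=f(x_j)$, and finally outputs a point of $D$. We count only function evaluations. The lowest value found so far is denoted by $\hat y$, and the first point at which it was found is the *incumbent*.

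A function $h$ is *consistent* if $h(x_j)=y_j$ for all $j$. The region of uncertainty $R$ is the set of points that minimize some consistent function over $D$. We write $R^{\rm L}$ if the functions are taken from $\mathcal F^{\rm L}$, and $R^{\rm C}$ if they are taken from $\mathcal F^{\rm C}$. Clearly $R^{\rm L}\subseteq R^{\rm C}$. The region $R^{\rm C}$ is the direct analogue of the interval in [4].

A *plane* is an affine function $\ell(x)=g\cdot x-b$, with *slope* $g$ and *offset* $b$. When working with $R^{\rm L}$ we require $\|g\|\le1$. A plane *supports* a data point if it passes through that point and satisfies $\ell(x_j)\le y_j$ for all $j$.

**Lemma 1.** *For either class and for $x\in D$, the following are equivalent:*

1. *$x\in R$.*
2. *$h(x)\le\hat y$ for some consistent $h$ in the class.*
3. *Every data point has a supporting plane $\ell$ with $\ell(x)\le\hat y$.*

*In particular, $R$ contains every $x\in D$ with $f(x)\le\hat y$, and $R$ is star-shaped about the incumbent.*

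*Proof.* Clearly 1 implies 2. If 2 holds, then $\max\{h,h(x)\}$ is consistent, belongs to the class, and is minimized at $x$, which gives 1. The tangent planes of $h$ at the data points show that 2 implies 3. The maximum of the planes in 3 gives 2. The last statements follow from 2 and convexity. □

So membership of $R$ can be decided by solving convex feasibility problems. Notice also that $R$ can only shrink when data are added.

We say that a method *starts with a stencil of radius $r$* if it first evaluates a point $x_1$ of its choice and then the $2d$ points $x_1\pm re_i\in D$. This corresponds to the three initial points of a line search. These evaluations are exempt from confinement.

## 3 Deterministic strategies

In this section we construct a hard function for a given deterministic method. We even allow the method some evaluations outside the region. Suppose that on every $f\in\mathcal F^{\rm L}$ it makes at most $n$ evaluations. We distinguish two cases.

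(a) At most $k$ evaluations are outside the current region $R=R^{\rm L}$.

(b) The method starts with a stencil of radius $r$, and at most $k$ later evaluations are outside the current region $R=R^{\rm C}$.

For each data point we reserve a family of supporting planes. Kerger [7] also keeps sets of possible slopes, cuts them at quantiles, and applies Urysohn's inequality. The new ingredient is Lemma 2, which gives families that evaluations inside $R$ cannot cut at all.

### 3.1 Choosing the function values

We treat the output as one more evaluation and ignore repeated points. So there are at most $N=n+1$ points, of which at most $k+1$ are counted as outside $R$.

We translate $x_1$ to the origin and answer $0$ there. In case (b) we also rescale, so that the stencil points are $\pm e_i$, and answer $1$ at these points. The values actually given to the method in case (b) are our values multiplied by $r/(2\sqrt d)$. This scaling does not affect which points are excluded.

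Let $p=2$ in case (a) and $p=1+1/(10\ln d)$ in case (b), and let $1/p+1/q=1$. In case (b) we have $d^{1/q}\le e^{1/10}$. Let $Q$ be the unit ball of $\|\cdot\|_q$, and let $\mu$ be volume, normalized by $\mu(Q)=1$. Put
$$\sigma=\frac{p-1}{400},\qquad \theta=1-\sigma,\qquad \delta=\frac{(\sigma/2)^d}{N}.$$

We maintain the following properties.

(i) Every answer satisfies $y_j\ge\theta\|x_j\|_p$. Hence $\hat y=0$, and supporting planes have nonnegative offsets.

(ii) The set $Z=\{g\in Q: g\cdot x_j\le y_j\text{ for all }j\}$ satisfies $\mu(Q\setminus Z)\le m\delta$, where $m$ is the current number of points.

(iii) Every data point has a family of supporting planes, which is either deep or wide.

- A *deep* family occurs only in case (b). It is a single plane with $b\ge1/10$ and $\|g\|_\infty\le11/10$.
- The slopes of a *wide* family form a compact convex set $A\subseteq(1+\sigma)Q$ with $\mu(A)\ge2^{-d-k'}\delta$, where $k'$ counts the evaluations outside $R$ so far. Moreover, each of its planes satisfies
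$$\ell(z)\le\theta\|z\|_p\quad\text{for all }z\in R.\tag{1}$$

Initially the origin gets the wide family with slopes $\theta Q$. In case (b) the point $\pm e_i$ gets the deep plane with slope $\pm\frac{11}{10}e_i$ and offset $\frac1{10}$. Then $Z=Q$, and (i)–(iii) hold.

By (iii), the maximum of one plane from each family is consistent. In the original scale it belongs to $\mathcal F^{\rm L}$, so the bounds $n$ and $k$ apply to our answers.

Now let $x$ be a new point. Define
$$C(y)=\{g\in Q:\ y+g\cdot(x_j-x)\le y_j\text{ for all }j\}.$$
As $x\ne x_j$, the volume of $C(y)$ is continuous in $y$, and it vanishes for $y>\|x\|_p$.

Choose $g_x\in Q$ with $g_x\cdot x=\|x\|_p$. The set $(1-\sigma/2)g_x+(\sigma/2)Q$ lies in $Q$ and has measure $N\delta$. Its elements satisfy $g\cdot x\ge\theta\|x\|_p$, so those in $Z$ belong to $C(\theta\|x\|_p)$. By (ii), these have measure at least $\delta$. Hence there is a value
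$$y^\circ\ge\theta\|x\|_p\quad\text{with}\quad\mu(C(y^\circ))=\delta.$$

**Answering strategy.** Let the answer $y$ be the largest of the following numbers: $y^\circ$, the values at $x$ of the deep planes, and, for each wide family, the median of $\ell(x)$ with respect to the volume of its slopes. Discard from the wide families all planes with $\ell(x)>y$.

Property (i) is preserved. So is (ii), because the slopes that leave $Z$ belong to $C(y^\circ)$. Each wide family keeps at least half of its volume, and by (1) it loses nothing if $x\in R$.

It remains to give the new point a family. Let $S$ be the closed convex set of all planes supporting $(x,y)$. We use the first of the following possibilities that applies.

1. *A deep plane has value $y$ at $x$.* We take that plane.

2. *$y>y^\circ$.* Then $y$ is the median of a wide family, and $x\notin R$ by (1). We take the half of that family with $\ell(x)\ge y$, before discarding, and lower each plane until it passes through $(x,y)$. This is a wide family, as $k'$ has increased.

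3. *We are in case (b), and some plane in $S$ has offset at least $1/10$.* As $y=y^\circ$, the set $S$ also contains a plane with slope in $Q$. If its offset is at least $1/10$, it is deep. Otherwise a convex combination of the two planes has offset exactly $1/10$. This combination is deep, since the stencil values force $\|g\|_\infty\le1+b$ for every supporting plane.

4. *None of the above holds.* Then every slope in $S$ satisfies $\|g\|_q\le5/4$. In case (a) this is immediate, and in case (b) it follows from $\frac{11}{10}e^{1/10}<\frac54$. So $S$ is compact and contains a plane $\ell^*$ of maximal offset $b^*$. We take the family
$$\{(1-4\sigma)\ell+4\sigma\ell^*:\ \ell\in S\text{ has its slope in }C(y^\circ)\}.\tag{2}$$

The next lemma completes the induction.

**Lemma 2.** *The family (2) is wide.*

*Proof.* Its slopes form a compact convex set of measure $(1-4\sigma)^d\delta\ge2^{-d}\delta$. Each of its planes satisfies
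$$\|g\|_q\le1-4\sigma+5\sigma=1+\sigma,\qquad b\ge4\sigma b^*.$$
We have to prove (1), which is clear for $z=0$. Let $z\in R\setminus\{0\}$, and write $\bar x=x/\|x\|_p$ and $\bar z=z/\|z\|_p$. Every plane in $S$ has $g\cdot x=y+b$, and therefore $g\cdot\bar x\ge\theta$. We distinguish two possibilities.

First suppose that $\|\bar z-\bar x\|_p\le1/5$. By Lemma 1, some plane in $S$ is nonpositive at $z$. Its slope $g'$ satisfies
$$b^*\ge g'\cdot z\ge\left(\theta-\tfrac54\cdot\tfrac15\right)\|z\|_p\ge\tfrac12\|z\|_p.$$
Hence every plane in (2) satisfies $\ell(z)\le(1+\sigma)\|z\|_p-4\sigma b^*\le\theta\|z\|_p$.

Now suppose that $\|\bar z-\bar x\|_p>1/5$. For $1<p\le2$ we have the uniform convexity inequality [2]
$$\left\|\frac{u+v}2\right\|_p^2+(p-1)\left\|\frac{u-v}2\right\|_p^2\le\frac{\|u\|_p^2+\|v\|_p^2}2.$$
It gives $\|\bar x+\bar z\|_p\le2\sqrt{1-4\sigma}\le2-4\sigma$. So every slope in (2) satisfies
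$$g\cdot\bar z=g\cdot(\bar x+\bar z)-g\cdot\bar x\le(1+\sigma)(2-4\sigma)-\theta\le\theta.$$
As $b\ge0$, (1) follows. □

### 3.2 Hiding a better point

We now show that the final families have a common descent direction. Put
$$\alpha=\tfrac18\,\sigma\,2^{-k/d},\qquad H=d^{1/2-1/q}.$$

**Lemma 3.** *Let $N\le\frac14\exp(\alpha^2d/288)$ and let $a\in\mathbb R^d$. Then there is a unit vector $v$ with $a\cdot v\le0$ such that every wide family contains a plane with $g\cdot v\le-\alpha H/12$.*

*Proof.* The assumption implies $2N\le2^d$. So the slope set $A$ of a wide family satisfies $\mu(A)\ge2^{-d-k-1}\delta\ge\alpha^d$.

Let $\xi$ be a standard Gaussian vector, and let $w_A(\xi)=\max_{g\in A}g\cdot\xi$. Urysohn's inequality [16] states that
$$\mathbb E\,w_A(\xi)\ge\left(\frac{\operatorname{vol}A}{\operatorname{vol}D}\right)^{1/d}\mathbb E\|\xi\|.$$
The ball $Q$ contains a cube of side $2d^{-1/q}$. Furthermore, $(\operatorname{vol}D)^{1/d}\le\sqrt{2\pi e/d}$ and $\mathbb E\|\xi\|\ge\sqrt{2d/\pi}$. Hence
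$$\mathbb E\,w_A(\xi)\ge\frac{2}{\pi\sqrt e}\,\alpha H\sqrt d\ge\tfrac13\alpha H\sqrt d.$$

An $L$-Lipschitz function of $\xi$ falls $t$ or more below its mean with probability at most $\exp(-t^2/(2L^2))$ [10]. Since $Q\subseteq HD$, the function $w_A$ is $2H$-Lipschitz. So $w_A(\xi)<\alpha H\sqrt d/6$ has probability at most $\exp(-\alpha^2d/288)$. The probability that this happens for some family is at most $1/4$.

By Markov's inequality and symmetry, we have $\|\xi\|\le2\sqrt d$ and $a\cdot\xi\ge0$ with probability at least $3/8$. Thus some $\xi$ meets all requirements, and we take $v=-\xi/\|\xi\|$. □

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Consider a deterministic method as in (a) or (b). Let $\beta=2^{-k/d}$ in case (a) and $\beta=2^{-k/d}/\ln d$ in case (b), and suppose that*
$$n+1\le\tfrac14\exp(c\beta^2d).$$
*Then there is a piecewise-linear $f\in\mathcal F^{\rm L}$ for which neither the evaluated points nor the output have a value below $f(x_1)$, while*
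$$f(x_1)-\min_Df\ \ge\ \begin{cases}c\beta^2&\text{in case (a)},\\ c\beta r/\sqrt d&\text{in case (b)}.\end{cases}$$

*Proof.* In both cases $\alpha/\beta$ is an absolute constant, so Lemma 3 applies if $c$ is small enough. Let $a$ be the first point in the original coordinates. Let $f$ be the maximum of the deep planes and of the planes given by Lemma 3. This function reproduces all answers, and by (i) none of them is negative.

(a) Here $H=1$. Put $t=\alpha/24$ and $u=tv-t^2a$. Then
$$\|a+u\|^2\le(1-t^2)^2+t^2\le1,$$
so the displacement $u$ is feasible. Each chosen plane has $\|g\|\le1$ and $b\ge0$. Therefore
$$f(u)\le-t\alpha/12+t^2=-\alpha^2/576.$$

(b) Put $u=v/(22\sqrt d)$. Then $\|u\|_1\le1/22$, so $u$ lies in the convex hull of the stencil and is feasible. At $u$, each deep plane is at most $-1/20$. Each other chosen plane is at most $-\alpha d^{-1/q}/264\le-\alpha/300$. In the original scale this gives a gap of at least $\alpha r/(600\sqrt d)$. □

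## 4 A randomized strategy

In this section we describe a method confined to $R=R^{\rm L}$, and hence also to $R^{\rm C}$. To *try* a point means to evaluate it if it lies in $R$, and to skip it otherwise. A try *succeeds* if it lowers $\hat y$. By Lemma 1, a try at $x$ succeeds exactly when $f(x)<\hat y$.

We would like to use the center of gravity method, but the center may lie outside $R$. Instead we search along the line from the incumbent towards the center. We look for a new incumbent at which $f$ is nearly linear, and whose gradient gives a cut through the center. Replacing a proposed point by a better one that still gives a valid cut is an idea used by Bubeck and Lee [3].

Let $\varepsilon,\zeta\in(0,\frac12]$ be the accuracy and the failure probability. We use the parameters
$$\eta=\frac\varepsilon8,\qquad T=\left\lceil3d\ln\frac1\eta\right\rceil,\qquad\gamma=\frac\zeta{4T},\qquad\nu=\frac\eta{2d},\qquad\Lambda=\frac{32d}{\nu^2},$$
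$$J=9+\left\lceil2\log_2\frac1{\eta\gamma}\right\rceil,\qquad M=\frac{32(J+1)}{\eta\gamma},\qquad\kappa=\frac{\gamma\eta}{16M\Lambda d}.$$

### 4.1 Estimating a gradient

Call $z$ *$\rho$-flat* if, for each $i$, the $i$-th components of all subgradients at points within distance $\rho$ of $z$ lie in one interval of length $\nu$. Random points are usually flat, as in Lee, Sidford, and Vempala [11].

**Lemma 4.** *A uniform point in an axis-parallel cube of side $l$ fails to be $\rho$-flat with probability at most $\Lambda\rho/l$.*

*Proof.* If $g$ is a subgradient at a point within distance $\rho$ of $z$, then convexity and the Lipschitz bound give, for every $s>0$,
$$\frac{f(z)-f(z-se_i)-2\rho}{s}\le g_i\le\frac{f(z+se_i)-f(z)+2\rho}{s}.\tag{3}$$
This interval has length $\Delta_i(z,s)+4\rho/s$, where
$$\Delta_i(z,s)=\frac{f(z+se_i)-2f(z)+f(z-se_i)}{s}\ge0.$$
Take $s=8\rho/\nu$. Difference quotients lie in $[-1,1]$, so by telescoping the integral of $\Delta_i$ along a segment parallel to $e_i$ is at most $2s$. By Markov's inequality, $\Delta_i>\nu/2$ has probability at most $4s/(\nu l)$. Summing over $i$ gives the result. □

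We use the *exploratory move* of Hooke and Jeeves [6], starting from the incumbent $z$. For $i=1,\dots,d$, try the steps $\pm\frac{\rho}{2d}e_i$ from the current incumbent until one succeeds. Let $\hat g_i$ be the difference quotient in direction $e_i$ given by the successful step, and let $\hat g_i=0$ if both fail.

All these points are within distance $\rho/2$ of $z$. In either outcome, $\hat g_i$ lies between the $i$-th components of subgradients at two of them. So if $z$ is $\rho$-flat, then
$$\|g-\hat g\|\le\eta/2\quad\text{for every subgradient }g\text{ at a point within distance }\rho\text{ of }z.\tag{4}$$

### 4.2 The line search

Let $x$ be the incumbent and $w\in D$ a target. We identify $t\in[0,1]$ with $x+t(w-x)$, and write $\varphi(t)$ for the function value there. Then $\varphi$ is convex and 2-Lipschitz.

**Line search strategy, with parameter $\rho\le1$.**

1. Try a uniform $b\in[1-\eta,1]$. If it succeeds, stop.
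2. Draw $\omega$ uniformly from $[\frac14,\frac12]$. Form the grid $2^{-i}\omega$, $0\le i\le I$, where $I=\lceil\log_2(2/\rho)\rceil$. Try $a=2^{-I}\omega$, and stop if it fails. While there are grid points strictly between $a$ and $b$, try a middle one. It replaces $a$ if it succeeds, and $b$ otherwise.
3. Repeat the following at most $J$ times. Let $U$ be the supremum of the points of $[a,b]$ that lie in $R$. If $U<(1+\gamma)a$, stop. Otherwise evaluate $t=U-\lambda(U-a)$, with $\lambda$ uniform in $[\eta/8,\eta/4]$. If it succeeds, stop; otherwise put $b=t$.

In step 3 the incumbent is $a$, and we have $b\le4a$ and $\varphi(b)\ge\varphi(a)$. The evaluated point lies in $R$, because $R$ is star-shaped about the incumbent.

**Lemma 5.** *Suppose that the right derivative of $\varphi$ is less than $-\eta$ on $[0,\rho/4]$. Let $\tau$ be the final incumbent of the line search.*

1. *We have $\tau\ge\rho/16$, and $\mathbb P(\tau\in E)\le M\int_E dt/t$ for every measurable $E\subseteq(0,1]$.*
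2. *With probability at least $1-2\gamma$, either $\tau\ge1-\eta$ or the left derivative satisfies $\varphi'_-(\tau)\ge-\eta$.*

*Proof.* The smallest grid point lies in $[\rho/16,\rho/4]$, so it succeeds if step 2 is reached. The point in step 1 has density $1/\eta$. The grid points have densities at most $2/t$, on intervals with disjoint interiors. Each point in step 3 has conditional density at most $8/(\eta\gamma a)\le32/(\eta\gamma t)$. Adding these bounds proves part 1.

Let $t^\circ$ be the first point of $[0,1]$ at which the right derivative is at least $-\eta$, and put $t^\circ=1$ if there is none. With probability at least $1-2\gamma$, no grid point lies in $[t^\circ/(1+\gamma),t^\circ]$. Assume this, and assume that step 3 is reached.

If $a>t^\circ$, then $\tau>t^\circ$ and we are done. So let $t^\circ>(1+\gamma)a$. Then
$$\varphi(t^\circ)\le\varphi(a)-\eta\gamma a,$$
and $\varphi<\varphi(a)$ on $(a,t^\circ]$. Hence $b>t^\circ$ and $U\ge t^\circ$ throughout, and the test on $U$ never stops the search.

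We also have $\varphi(U)\ge\varphi(a)$, since either $U=b$ or the points just beyond $U$ are outside $R$. So any point $t$ evaluated in step 3 satisfies
$$\varphi'_-(t)\ge\frac{\varphi(t)-\varphi(a)}{t-a}\ge-\frac{2\lambda}{1-\lambda}\ge-\eta.$$
It remains to show that one of these points succeeds. We use a product argument known from the analysis of Newton's method [15].

Suppose that all $J$ points $u_1>\dots>u_J>t^\circ$ fail. Let $v_i=\varphi(u_i)-\varphi(a)\ge0$, and let $s_i$ be the slope of the secant through $u_i$ and $u_{i-1}$. Comparison with the secant through $t^\circ$ and $u_i$ gives $s_i\ge\eta\gamma/4$.

Let $2\le i<J$. To the left of $u_i$, every consistent convex function lies above the secant with slope $s_i$. So the next value of $U$ is at most $u_i-v_i/s_i$, and
$$u_i-u_{i+1}\ge\max\{v_i/s_i,\ \eta\gamma a/8\}.$$
Using $v_i-v_{i+1}=s_{i+1}(u_i-u_{i+1})$ we obtain
$$v_i\ge\frac{(\eta\gamma)^2a}{32},\qquad\frac{v_{i+1}}{v_i}+\frac{s_{i+1}}{s_i}\le1.$$
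Thus $v_{i+1}s_{i+1}\le v_is_i/4$. As $v_2s_2\le12a$, it follows that
$$(\eta\gamma)^3a/128\le v_{J-1}s_{J-1}\le12a\cdot4^{3-J}.$$
This contradicts the choice of $J$. □

### 4.3 The complete method

Let $W$ be the axis-parallel cube of side $\eta/d$ centered at the origin.

**Randomized section strategy.** Evaluate a uniform point of $W$. If a stencil of radius $r\le\frac12$ is prescribed, evaluate it around this point. Put $K=(1-\eta)D$ and $\rho=\kappa/d$, and make an exploratory move to obtain $\hat g$. Then repeat the following $T$ times, and output the incumbent.

1. Let $m$ be the center of gravity of $K$, and draw $w$ uniformly from $m+W$.
2. Let $x$ be the incumbent. If $\hat g\cdot(w-x)<-2\eta$, run the line search towards $w$, replace $\rho$ by $\kappa\rho$, and make an exploratory move to obtain a new $\hat g$.
3. Replace $K$ by $\{y\in K:\hat g\cdot(y-m)\le0\}$. If $\hat g=0$, use any half-space bounded by a hyperplane through $m$.

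**Theorem 2.** *For every $f\in\mathcal F^{\rm L}$ and $\varepsilon,\zeta\in(0,\frac12]$, the randomized section strategy is confined to $R^{\rm L}$, apart from the optional stencil. It makes*
$$O\left(d\log\frac1\varepsilon\left(d+\log\frac1{\varepsilon\zeta}\right)\right)$$
*evaluations, and with probability at least $1-\zeta$ its output has a value of at most $\min_Df+\varepsilon$.*

*Proof.* The initial points and the targets have norm at most $1-\eta/2$. All exploratory moves together add at most $\eta/2$ to the norm. So all tried points lie in $D$, and confinement holds by construction.

An iteration takes $O(d+J+\log I)$ evaluations. Since $\rho\ge\kappa^{T+1}/d$, both $J$ and $\log I$ are $O(\log(d/(\varepsilon\zeta)))$. This gives the stated count.

Next we show that, with high probability, every exploratory move starts at a flat point. By Lemma 4, all of the at most $2d+1$ initial points are $\kappa/d$-flat, except with probability at most $\gamma$.

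Suppose that the latest exploratory move started at a $\rho$-flat point. If the line search is run, then (4) shows that the assumption of Lemma 5 holds. For fixed $t$, the point $x+t(w-x)$ is uniform in a cube of side $t\eta/d$. We apply Lemma 5 conditionally on $w$, and then Fubini's theorem and Lemma 4. The probability that a line search is run and ends at a point that is not $\kappa\rho$-flat is at most
$$\int_{\rho/16}^1\frac Mt\cdot\frac{\Lambda\kappa\rho d}{t\eta}\,dt\le\gamma.$$
So, except with probability $\gamma+3\gamma T\le\zeta$, all exploratory moves start at flat points and all line searches satisfy part 2 of Lemma 5. Assume this from now on.

After step 2 there is an evaluated point $z$ with a subgradient $g$ such that
$$\|g-\hat g\|\le\eta/2,\qquad g\cdot(w-z)\ge-3\eta.$$
If no line search was run, we take $z=x$ and use (4). Otherwise we take the end point of the line search. Then $g\cdot(w-z)=(1-\tau)\,g\cdot(w-x)\ge-2\eta$ by Lemma 5.

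Every point $y$ removed in step 3 has $\hat g\cdot(y-m)\ge0$. Hence
$$f(y)\ge f(z)+g\cdot(y-m)+g\cdot(m-w)+g\cdot(w-z)\ge\hat y-5\eta.\tag{5}$$

By Grünbaum's theorem [5], a cut through the center of gravity keeps at most a fraction $1-1/e$ of the volume. Let $K_0=(1-\eta)D$, and let $x^\circ$ minimize $f$ on $K_0$. As $(1-1/e)^T<\eta^d$, some point $y$ of $x^\circ+\eta(K_0-x^\circ)$ is removed. This point has $f(y)\le\min_Df+3\eta$. By (5), the final value satisfies $\hat y\le\min_Df+8\eta$. □

## 5 Application

Theorem 1 makes no assumption on how a method selects its points inside the region. With $k=0$ it therefore covers every deterministic combination of the following rules:

- evaluate a minimizer of a consistent convex surrogate;
- evaluate a point where the best lower bound implied by the data is below $\hat y$, as in the greedy strategy mentioned in [4];
- evaluate a point with positive expected improvement, under any probability distribution on consistent convex functions.

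Case (a) applies if the rules use the class $\mathcal F^{\rm L}$. Case (b) applies if they use convexity alone and start with a stencil. For instance, take $r=\frac12$ and let $\varepsilon$ be a sufficiently small constant times $1/(\sqrt d\ln d)$. Then such a method needs $\exp(\Omega(d/\log^2d))$ evaluations, whereas Theorem 2 needs $O(d^2\log d)$ for constant success probability.

In case (a) the order of the exponent is exact.

**Corollary 1.** *For fixed $0<\varepsilon<c$, the least number of evaluations with which a deterministic method confined to $R^{\rm L}$ guarantees accuracy $\varepsilon$ on $\mathcal F^{\rm L}$ is $\exp(\Theta(d))$.*

*Proof.* The lower bound is Theorem 1 with $k=0$. For the upper bound, try all points of an $\varepsilon$-net of $D$ with at most $(3/\varepsilon)^d$ elements. By Lemma 1, the skipped points are worse than the incumbent. □

Occasional evaluations outside the region do not remove the difficulty.

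**Corollary 2.** *Consider deterministic methods that guarantee accuracy $\varepsilon$ on $\mathcal F^{\rm L}$ with a number of evaluations bounded by a polynomial in $d$. For large $d$, their worst-case number of evaluations outside $R^{\rm L}$ exceeds $d$ if $\varepsilon<c/4$, and exceeds $\frac14d\log_2d$ if $\varepsilon<c/\sqrt d$.*

*Proof.* Otherwise Theorem 1 applies with $\beta^2\ge1/4$ and $\beta^2\ge d^{-1/2}$, respectively. □

For fixed $\varepsilon$, an unrestricted deterministic method needs only $O(d\log d)$ evaluations in total, as shown in Appendix A. So the first bound of Corollary 2 is tight up to a factor of order $\log d$.

## 6 Conclusion

In this paper we have considered the multivariate version of the rule that only possibly optimal points should be evaluated. With a known Lipschitz bound, or with convexity alone after a stencil start, no deterministic method that follows this rule has a complexity polynomial in $d$ and $\log(1/\varepsilon)$. A randomized method can follow the rule with a nearly quadratic number of evaluations at inverse polynomial accuracy.

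The results are asymptotic, as the constant $c$ in our proof is very small. They also assume exact function values and exact exclusions, and the randomized method may take exponentially small steps.

Several questions remain. We have not determined whether the stencil can be omitted when points are excluded by convexity alone. It would also be useful to have a randomized confined method that tolerates rounding errors in the function values.

## A An unrestricted deterministic method

For the comparison after Corollary 2 we show that $O(d\varepsilon^{-2}\log(d/\varepsilon))$ unrestricted evaluations suffice. The argument is elementary, and we do not claim that it is new. With the notation of Lemma 4,
$$2\Delta_i(z,s)=\Delta_i\!\left(z-\tfrac s2e_i,\tfrac s2\right)+2\Delta_i\!\left(z,\tfrac s2\right)+\Delta_i\!\left(z+\tfrac s2e_i,\tfrac s2\right).$$
So by halving $s$ and moving to the one of these three points with the smallest $\Delta_i$, we at least halve $\Delta_i$. This costs two new evaluations.

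Let $\eta$ be a small constant times $\varepsilon$, and let $\nu=\eta/(2d)$. Given $x\in(1-\eta)D$, start with $z=x$ and $s=\eta/2$. For $i=1,\dots,d$, repeat the halving until $\Delta_i(z,s)\le\nu/2$, record the forward difference quotient as $\hat g_i$, and replace $s$ by $\nu s/16$. Since $\Delta_i\le2$, this takes $O(d\log(1/\nu))$ evaluations, all within distance $\eta$ of $x$.

If $\hat g_i$ was recorded with step $s$, then $z$ afterwards moves by at most $\nu s/8$. By (3), every subgradient at the final $z$ is therefore within $\nu$ of $\hat g$ in each coordinate. Hence $\|\hat g\|\le2$ and
$$f(y)\ge f(x)+\hat g\cdot(y-x)-3\eta\quad\text{for all }y\in D.$$
With these vectors, the projected subgradient method on $(1-\eta)D$ reaches error $O(\eta)$ in $O(\eta^{-2})$ iterations.
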